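# The Price of Descent: How Fast Smooth Convex Stochastic Optimization Can Be When the Loss May Not Rise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning rates are often derived by maximizing the guaranteed one-step decrease of the loss. Ioannou, Tagaris and Stafylopatis derived such a rate for SGD, found it slow, and asked whether it can be used efficiently. We show that, in the worst case, the guarantee itself is the obstacle.

Consider convex losses with an $L$-Lipschitz gradient, gradient variance at most $\sigma^2$, and an initial sublevel set of radius $R$. Suppose an algorithm sees only stochastic gradients. Suppose also that, until accuracy $\epsilon$ is reached, the conditional expected loss at its query points never rises by more than $\delta$. For $0\le\delta\le\epsilon\le cLR^2$, with $c$ an absolute constant, we prove that it needs

$$\Omega\Big(\frac{\sigma^2R^2}{\epsilon\bar\delta}+R\sqrt{L/\bar\delta}\Big),\qquad \bar\delta=\max\Big\{\delta,\frac{\epsilon^2}{LR^2}\Big\},$$

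gradients in expectation, already in dimension two. We attain this bound up to a constant when $\sigma^2\ge L\epsilon$ or $\delta\le\epsilon^2/(LR^2)$, and up to a logarithm otherwise. Exact descent therefore raises the complexity from $\epsilon^{-2}$ to $\epsilon^{-3}$, which is the order that the slow learning rate achieves.

**Keywords** Stochastic optimization · Adaptive learning rate · Descent methods · Lower bounds · Lipschitz constant

## 1 Introduction

Training a model means approximately solving

$$w^*\in\operatorname*{argmin}_{w\in\mathbb R^d}f(w)\tag{1}$$

from noisy gradients $g_t$. The basic method is Stochastic Gradient Descent (SGD),

$$w_{t+1}=w_t-\alpha_tg_t,\tag{2}$$

whose behavior depends on the learning rate $\alpha_t$. A natural principle is to choose the rate that guarantees the largest decrease of the loss.

The AdaLip optimizer [1] is motivated by this principle. For exact gradients the principle gives the rate $1/L$, which AdaLip tries to estimate in each layer. For stochastic gradients, Lemma 6 of [1] gives

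$$\alpha^*(w_t)=\frac{\|\nabla f(w_t)\|^2}{L\,\mathbb E[\|g_t\|^2\mid w_t]}.\tag{3}$$

Section 6.3 of [1] reports that (3) remained slow despite tuning, and leaves its efficient use open. Separately, Theorem 1 of [1] states an average regret of order $T^{-1/2}$, which corresponds to $\epsilon^{-2}$ gradients for accuracy $\epsilon$.

One would like a method that has both the descent guarantee of (3) and the complexity $\epsilon^{-2}$. We prove that no method using only stochastic gradients has both on smooth convex losses. We also determine how much speed is recovered when the loss may rise by a prescribed amount.

## 2 Related Work

Without a descent requirement, the optimal dimension-free complexity is of order $\sigma^2R^2/\epsilon^2+R\sqrt{L/\epsilon}$ [2, 3]. Grimmer and Shen [4] recently found the exact worst case of SGD with predetermined short steps. These results do not require the loss to decrease along the run.

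Locally optimal learning rates were proposed by Schaul et al. [5] and, with nonconvex guarantees, by Yehudai et al. [6]. The closest earlier study of their weakness is by Wu et al. [7]. They derive the greedy schedule on noisy quadratics and show numerically that it can be much slower than a schedule optimized for the whole run. This does not exclude faster methods that still descend.

Another route to descent is to enlarge the batch until the gradient error is small relative to the gradient [8, 9]. On convex losses this can mean $\epsilon^{-1}$ iterations with batches of size $\epsilon^{-2}$. An $\epsilon^{-3}$ upper bound is also known for SGD under gradient domination [10]. We know of no earlier lower bound showing that descent forces this exponent on convex losses. Monotone accelerated methods such as [11] control an output sequence while evaluating gradients at other points, so they meet a different requirement.

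Our proofs borrow several ideas. Chen [12] showed that requiring monotone *actions* worsens bandit regret. Our lower bound is similar in spirit. It uses the change-of-measure reasoning of change-point detection [13] and the coin oracles of [2, 14]. Our algorithm combines the clipped momentum of Cutkosky et al. [15], Nesterov's look-ahead [16], and success-based adaptation as in [9].

For smooth convex losses with a bounded initial sublevel set, our contributions are:

- A lower bound for every stochastic first-order algorithm that descends up to a slack $\delta$, either in conditional expectation or with high probability.
- The same $\epsilon^{-3}$ barrier, when $\sigma^2\ge3200L\epsilon$, for scalar learning rates that know the loss exactly, are chosen before the current sample, and descend in expectation.
- Algorithms that match the first bound up to a constant or logarithmic factors, as specified in Theorem 3.

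## 3 Theoretical Analysis

### 3.1 Preliminaries

An *instance* consists of a convex $f$ with an $L$-Lipschitz gradient, a minimizer $w^*$, a starting point $w_0$, and an oracle. The set $\{f\le f(w_0)\}$ lies in the ball of radius $R$ around $w^*$. At a query $w_t$ the oracle returns $g_t=\nabla f(w_t)+\xi_t$. The conditional law of $\xi_t$ depends only on $w_t$, has mean zero, and satisfies $\mathbb E\|\xi_t\|^2\le\sigma^2$. The noise is *bounded* if $\|\xi_t\|\le\sigma$ always.

An *algorithm* knows $L,\sigma,R,\epsilon,\delta$. It chooses $w_t$ as any measurable function of the history $\mathcal F_t$, which consists of a random seed and $g_0,\dots,g_{t-1}$. This includes momentum, per-layer learning rates, and minibatches formed by repeating a query.

Write

$$\Delta(w)=f(w)-f(w^*),\qquad\Delta_0=\Delta(w_0),\qquad\tau_\epsilon=\min\{t:\Delta(w_t)\le\epsilon\}.$$

The letters $c,C$ denote positive absolute constants. Throughout, $0\le\delta\le\epsilon\le cLR^2$ with $c$ small enough. In upper bounds we assume $\Delta_0>\epsilon$, since otherwise $\tau_\epsilon=0$.

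**Definition 1** An algorithm has *$\delta$-descent in expectation* if, for every instance, every seed, every time $s$ and every bounded stopping time $\tau\ge s$,

$$\mathbb E[f(w_{\min(\tau,\tau_\epsilon)})\mid\mathcal F_s]\le f(w_s)+\delta\quad\text{on }\{s<\tau_\epsilon\}.$$

It has *$\delta$-descent in probability* if, on every instance, with probability at least $0.9$,

$$f(w_t)\le f(w_s)+\delta\quad\text{for all }s\le t\le\tau_\epsilon.$$

For $\delta=0$, the first condition says exactly that $\mathbb E[f(w_{t+1})\mid\mathcal F_t]\le f(w_t)$ whenever $t<\tau_\epsilon$. Neither condition restricts the algorithm after it reaches the target.

Our bounds are stated through

$$\mathcal T(\epsilon,\delta)=\frac{\sigma^2R^2}{\epsilon\bar\delta}+R\sqrt{\frac L{\bar\delta}},\qquad\bar\delta=\max\Big\{\delta,\frac{\epsilon^2}{LR^2}\Big\}.\tag{4}$$

At $\delta=\epsilon$ this is the classical complexity. At the other end,

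$$\mathcal T(\epsilon,0)=\frac{L\sigma^2R^4}{\epsilon^3}+\frac{LR^2}{\epsilon}.$$

### 3.2 Background

Rule (3) needs the true gradient norm, which the oracle does not provide. Before $\tau_\epsilon$ that norm is at least $\epsilon/R$. Substituting this value and the variance bound gives the implementable rate

$$\alpha_\epsilon=\frac{\epsilon^2}{L(\epsilon^2+\sigma^2R^2)}.$$

A standard argument gives the following baseline.

**Lemma 1** *SGD with either $\alpha_t=\alpha^*(w_t)$ or $\alpha_t=\alpha_\epsilon$ has $0$-descent in expectation and satisfies $\mathbb E\tau_\epsilon\le4\,\mathcal T(\epsilon,0)$.*

### 3.3 The Cost of Descent

The main result shows that no algorithm with the same guarantee improves this order.

**Theorem 1** *Let an algorithm have $\delta$-descent in expectation or in probability, even if only on two-dimensional instances with bounded noise. Then on one such instance, with $\Delta_0\le8\epsilon$,*

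$$\mathbb E\tau_\epsilon\ge c\,\mathcal T(\epsilon,\delta).$$

*For descent in probability, moreover, $\mathbb P(\tau_\epsilon>c\,\mathcal T(\epsilon,\delta))>0.1$.*

The exact rule (3) lies outside the oracle model of Theorem 1. The next result covers it, along with every retuning that keeps its guarantee.

**Theorem 2** *Let $\sigma^2\ge3200L\epsilon$. There is a two-dimensional instance with bounded noise on which the following holds. Let $\alpha_t\ge0$ be any $\mathcal F_t$-measurable scalar learning rates, possibly designed with full knowledge of the instance. If SGD with these rates has $0$-descent in expectation on this instance, then $\mathbb E\tau_\epsilon\ge c\,\mathcal T(\epsilon,0)$.*

Finally, the trade-off in Theorem 1 can be attained in every dimension.

**Theorem 3**

*(a) There is an algorithm with $\delta$-descent in expectation such that, on every instance,*

$$\mathbb E\tau_\epsilon\le C\,\mathcal T(\epsilon,\delta)\,\big(1+\ln(\Delta_0/\epsilon)\big).$$

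*The logarithm can be omitted if $\sigma^2\ge L\epsilon$ or $\delta\le\epsilon^2/(LR^2)$.*

*(b) On instances with bounded noise, there is an algorithm with $\delta$-descent in probability for which $\tau_\epsilon\le C\,\mathcal T(\epsilon,\delta)\ln^2(LR^2/\epsilon)$ with probability at least $0.9$.*

Thus, for $\sigma^2\ge L\epsilon$, the optimal cost of descent in expectation is $\Theta(\sigma^2R^2/(\epsilon\bar\delta))$ at every slack $\delta\in[0,\epsilon]$. All proofs are in Appendix A.

### 3.4 Motivation

The following informal picture explains (4). Imagine descending a slope of steepness $\epsilon/R$ and length $R$. Anywhere along it, the loss may bend upward in one coordinate while the other coordinate is still far from optimal. Detecting such a bend takes about $\sigma^2R^2/\epsilon^2$ samples.

During that time the algorithm can safely travel only about $\bar\delta R/\epsilon$. It must therefore pay for detection about $\epsilon/\bar\delta$ times, even when no bend exists. This suggests that an optimal method should obey a speed limit, and should raise the limit when it makes fast progress.

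## 4 Proposed Optimization Framework

For $\delta\le\epsilon^2/(LR^2)$, SGD with rate $\alpha_\epsilon$ already proves Theorem 3(a). This section treats larger $\delta$.

### 4.1 Speed-Limited Momentum

The method works in blocks. A block has a reach $\ell$, an energy scale $\kappa$ and a length $n$, subject to

$$\ell\le R,\qquad n\ge\sigma^2\ell^2/\kappa^2,\qquad n\ge2\ell\sqrt{L/\kappa}.\tag{5}$$

**Algorithm 1** Block$(x,\ell,\kappa,n)$

1. Set $V=\ell/n$, $\alpha=V^2/\kappa$, $x_0=x$ and $v_0=0$.
2. For $t=0,\dots,n-1$:
   - Query $y_t=x_t+v_t$ and receive $g_t$.
   - Set $\mu_t=\max\{0,\|v_t-\alpha g_t\|/V-1\}$.
   - Set $v_{t+1}=(v_t-\alpha g_t)/(1+\mu_t)$ and $x_{t+1}=x_t+v_{t+1}$.
   - Set $W_t=\kappa\mu_t+\|v_{t+1}-v_t\|^2/(4\alpha)$.
3. Return $x_n$ and $W=\sum_tW_t$.

The velocity never exceeds $V$. The observable number $W$ measures progress, and an outer loop uses it to select the speed.

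**Algorithm 2** Adaptive speed limit

1. Set $x=w_0$ and $j=0$.
2. Repeat:
   - Set $(x,W)=\text{Block}(x,\ell_j,\kappa_j,n_j)$.
   - If $W\ge400\kappa_j$ (a *success*), set $j=\min\{j+1,J\}$.
   - Otherwise (a *failure*), set $j=\max\{j-1,0\}$.

### 4.2 Implementation Details

The parameters are

$$\kappa_j=2^{-j/2}\frac{\delta}{5200},\qquad\ell_j=2^{-3j/2}\frac{\delta R}{\epsilon},\qquad n_j=4^{-j}n_0.$$

Put $S=\sigma^2\ell_0^2/\kappa_0^2$ and $P=2\ell_0\sqrt{L/\kappa_0}$. Let $n_0$ be the smallest power of $4$ that is at least $\max\{1,S,P\}$. Let $J\ge0$ be the largest integer with $2^J\le\min\{\sqrt{n_0},n_0/P\}$.

For $j\le J$, the number $n_j$ is an integer and is at least $\max\{4^{-j}S,2^{-j}P\}$. Hence (5) holds at every level. Since $\delta\ge\epsilon^2/(LR^2)$, we also have

$$n_0\epsilon/\delta\le C\,\mathcal T(\epsilon,\delta).\tag{6}$$

## 5 Discussion and Future Work

### 5.1 Consequences for Adaptive Learning Rates

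Theorem 1 gives the algorithm the Lipschitz constant for free, and its hard losses are separable. Better estimates of $L$ and separate rates per layer therefore cannot remove the barrier. In the noisy regime, any variant of AdaLip that reaches the order $\sigma^2R^2/\epsilon^2$ must allow rises of order $\epsilon$, in the sense of Definition 1, on some convex instance.

### 5.2 Scope of the Bounds

Descent is required at the points where gradients are evaluated. The bounds do not apply when only a separate output, such as an average, must improve. The oracle of Theorem 1 returns no loss values, and Theorem 2 does not cover rates chosen after seeing the current sample.

Two gaps remain. One is the logarithm in Theorem 3(a) when the noise is small and $\delta>\epsilon^2/(LR^2)$. The other is the pair of logarithms in Theorem 3(b).

## 6 Conclusion

On smooth convex stochastic problems with bounded sublevel sets, guaranteed descent in expectation costs $\Theta(L\sigma^2R^4/\epsilon^3+LR^2/\epsilon)$ gradients. The learning rate in Lemma 6 of [1] already achieves this order. A faster gradient-only method must let the loss rise, and (4) describes what each amount of slack can buy.

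## Appendix A Proofs

Put $m(w)=\min\{\Delta(w),\Delta_0\}$, and let $[u]$ denote $u$ clipped to $[\epsilon,\Delta_0]$. Every point at distance $R$ from $w^*$ has gap at least $\Delta_0$. Convexity along rays from $w^*$ therefore gives

$$\|\nabla f(w)\|\ge\frac{\Delta(w)}{\max\{R,\|w-w^*\|\}}\ge\frac{m(w)}R.\tag{A.1}$$

### Proof of Lemma 1

For $t<\tau_\epsilon$, (A.1) gives $\alpha_\epsilon\le\alpha^*(w_t)$. By smoothness, any $\alpha_t\in[\alpha_\epsilon,\alpha^*(w_t)]$ satisfies

$$\mathbb E[\Delta(w_{t+1})\mid\mathcal F_t]\le\Delta(w_t)-\frac{\alpha_t}2\|\nabla f(w_t)\|^2\le\Delta(w_t)-\frac{\alpha_\epsilon m(w_t)^2}{2R^2}.$$

Optional stopping gives $0$-descent. The function $\Phi(u)=\frac{2R^2}{\alpha_\epsilon}\int_0^u[z]^{-2}dz$ is nonnegative, increasing and concave. Its tangent inequality shows that $\Phi(\Delta(w_t))$ falls by at least $1$ in conditional expectation at each step before $\tau_\epsilon$. Thus

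$$\mathbb E\tau_\epsilon\le\Phi(\Delta_0)\le\frac{4R^2}{\alpha_\epsilon\epsilon}=4\,\mathcal T(\epsilon,0).\qquad\square$$

### Proof of Theorem 1

**The losses.** Define the Huber function

$$H_\lambda(z)=\begin{cases}Lz^2/4,&|z|\le2\lambda/L,\\ \lambda|z|-\lambda^2/L,&\text{otherwise.}\end{cases}$$

It is convex, $\lambda$-Lipschitz and $L/2$-smooth, and $H_\lambda(z)\ge\lambda|z|-\lambda^2/L$.

Set $r=R/300$ and $\beta=2\epsilon/r$. Fix $\lambda\in[128\beta,\sqrt{L\epsilon}]$. This interval is nonempty because $\epsilon\le cLR^2$. Put

$$\omega=\frac{4(\delta+\lambda^2/L)}\lambda,\qquad M=\frac r\omega\ge\frac{128\beta r}{8\epsilon}=32.$$

Take $w_0=0$. With superscripts denoting coordinates, let

$$f_0(w)=H_\beta(w^{(1)}-2r)+H_\beta(w^{(2)}-2r),\qquad f_0(0)\le4\beta r=8\epsilon.$$

We compare $f_0$ with losses $f=f_0+h$. Here $h\ge0$ is a convex, $L/2$-smooth, $\lambda$-Lipschitz function of one coordinate, with $h(0)\le128\beta r$. Each such $f$ is convex and $L$-smooth. Its initial sublevel set lies in the $\ell_1$-ball of radius $133r$ around $(2r,2r)$, so it has diameter less than $R$.

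Let $\tau_Q$ be the first exit time from $Q=(-r,r)^2$. On $Q$, the coordinate not affected by $h$ contributes more than $\beta r-\beta^2/L\ge\epsilon$ to the gap. Hence $\tau_Q\le\tau_\epsilon$ for all these losses.

**The oracles.** We use one of two oracles, each with an associated integer $n$.

- The *exact oracle* returns $\nabla f(w)$, and $n=0$.
- The *coin oracle* returns two independent coordinates in $\{-B,B\}$ with mean $\nabla f(w)$, where $B=\sigma/2$. Here $n=\lfloor B^2/(2500\lambda^2)\rfloor$, and we use this oracle only if $n\ge1$.

In the second case $B\ge50\lambda$, so the oracle is well defined and $\|\xi_t\|\le\sigma$. Two coins with means $a$ and $a_0$ have $\chi^2$-divergence $(a-a_0)^2/(B^2-a_0^2)$. One answer under $f$, compared with one under $f_0$, therefore has $\chi^2$-divergence at most $2\lambda^2/B^2$. Its likelihood ratio lies in $[0.9,1.1]$.

Write $\mathbb P_0,\mathbb E_0$ for the run on $f_0$, and put $T=(n+1)M/8$.

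**Descent in probability.** We show that $\mathbb P_0(\tau_\epsilon>T)>0.1$.

For $u\in\{\pm e_1,\pm e_2\}$, let $t_k$ be the first time that $\langle u,w_t\rangle>k\omega$. For each integer $k\ge0$ with $(k+1)\omega<r$, define

$$f_{u,k}(w)=f_0(w)+H_\lambda\big(\max\{0,\langle u,w\rangle-k\omega\}\big).$$

There are between $M-1$ and $M$ such indices $k$. Let $A_{u,k}$ be the event that

$$t_{k+1}\le\min\{\tau_Q,T,t_k+n\}\quad\text{and}\quad f_{u,k}(w_{t_{k+1}})>f_{u,k}(w_{t_k-1})+\delta.\tag{A.2}$$

On $f_{u,k}$ this event violates descent, so it has probability at most $0.1$ there.

The event depends only on the seed and the answers before time $\min\{t_k+n,T\}$. Answers before $t_k$ have the same conditional law under $f_0$ and $f_{u,k}$. For the exact oracle, the two probabilities of $A_{u,k}$ therefore agree. For the coin oracle, the chain rule bounds the relative entropy by $2n\lambda^2/B^2$, and Pinsker's inequality bounds the difference by $0.02$. Consequently,

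$$\sum_{u,k}\mathbb P_0(A_{u,k})\le0.48M.\tag{A.3}$$

Suppose that $\mathbb P_0(\tau_\epsilon\le T)\ge0.9$. With probability at least $0.8$, the run on $f_0$ then has both $\tau_Q\le T$ and $\delta$-descent. Fix such a run, and choose $u$ with $\langle u,w_{\tau_Q}\rangle\ge r$. Every $t_{k+1}$ is at most $\tau_Q$. At most $T/(n+1)=M/8$ indices have $t_{k+1}-t_k>n$.

Call $k$ *quiet* if the second condition in (A.2) fails. Put $z_k=\langle u,w_{t_{k+1}}\rangle-k\omega>\omega$. A quiet index satisfies

$$f_0(w_{t_k-1})-f_0(w_{t_{k+1}})\ge\lambda z_k-\lambda^2/L-\delta\ge\tfrac34\lambda z_k.\tag{A.4}$$

Select the smallest quiet $k$, remove all indices $k'$ with $k\omega\le k'\omega<k\omega+z_k$, and repeat. Each selection removes at most $2z_k/\omega$ indices.

At time $t_{k+1}$ the quantity $\langle u,w_t\rangle$ is at its running maximum. The next selected index $k'$ thus has $t_{k'}-1\ge t_{k+1}$, so the selected time intervals do not overlap. In the stretch preceding the interval of $k$, the loss $f_0$ rises by at most $\delta\le\lambda z_k/4$. Together with (A.4) and $f_0\ge0$, this gives

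$$\tfrac12\lambda\sum_{k\text{ selected}}z_k\le f_0(0)\le4\beta r.$$

There are therefore at most $16\beta r/(\lambda\omega)\le M/8$ quiet indices.

At least $M-1-M/4\ge0.7M$ of the events $A_{u,k}$ occur on this run. Their expected number is thus at least $0.56M$, contradicting (A.3).

**Descent in expectation.** With the exact oracle and a fixed seed, the run is deterministic. Descent then holds along the path, and the preceding argument applies.

For the coin oracle we need only the case $\lambda=128\beta$. Fix the seed and a history at a time $s<\tau_Q$. For $i=1,2$, define

$$f_i(w)=f_0(w)+H_\lambda\big(w^{(i)}-w_s^{(i)}\big).$$

These losses are admissible because $|w_s^{(i)}|<r$. The fixed history has positive probability under each of them, so Definition 1 applies to both. We condition on this history.

Let $\Lambda^i_t$ be the likelihood ratio of the answers $g_s,\dots,g_{t-1}$ under $f_i$ against $f_0$. Let $s'$ be the first time $t>s$ at which $t=s+n$, or $t=\tau_Q$, or $|\Lambda_t^i-1|\ge1/2$ for some $i$. Then $\Lambda^i_{s'}\in[0.4,2]$. Moreover,

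$$\mathbb E_0(\Lambda^i_{s+n}-1)^2\le(1+2\lambda^2/B^2)^n-1\le0.001.$$

By the maximal inequality for martingales, $s'=\min\{s+n,\tau_Q\}$ with $\mathbb P_0$-probability at least $0.99$.

Put $D=w_{s'}-w_s$. Descent on $f_i$ gives

$$\mathbb E_0\Big[\Lambda^i_{s'}\big(\lambda|D^{(i)}|-\beta\|D\|_1\big)\Big]\le\delta+\lambda^2/L=\lambda\omega/4.$$

Adding the two inequalities yields $(0.4\lambda-4\beta)\,\mathbb E_0\|D\|_1\le\lambda\omega/2$. Hence $\mathbb E_0\|D\|_1\le2\omega$.

Now divide the run up to $\tau_Q$ into consecutive windows $[s,s']$, and let $\nu$ be their number. We may assume $\mathbb E_0\tau_Q<\infty$. The total displacement is at least $r$, so $\mathbb E_0\nu\ge r/(2\omega)=M/2$. Each window has length $n$ or is the last one, with conditional probability at least $0.99$. Therefore

$$\mathbb E_0\tau_\epsilon\ge n(0.99\,\mathbb E_0\nu-1)\ge nM/4\ge T.$$

**Choice of $\lambda$.** First take $\lambda=\max\{128\beta,\sqrt{L\delta}\}$ and the exact oracle. Then $\omega\le8\lambda/L\le C\sqrt{\bar\delta/L}$, so $T\ge cR\sqrt{L/\bar\delta}$.

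Next take $\lambda=128\beta$. Use the coin oracle if $B\ge50\lambda$, and the exact oracle otherwise. In both cases $n+1\ge c\sigma^2R^2/\epsilon^2$ and $M\ge c\epsilon/\bar\delta$. Hence $T\ge c\sigma^2R^2/(\epsilon\bar\delta)$.

The larger of the two bounds proves the theorem. $\square$

### Proof of Theorem 2

Keep $r$ and $\beta$ as above. Start at the origin and take

$$f(x,y)=H_\beta(x-2r)+\tfrac L2y^2,\qquad g_t=\nabla f(w_t)\pm\sigma e_2,$$

with independent fair signs. This is an instance with $\Delta_0\le4\epsilon$.

Put $z_t=Ly_t$ and $a_t=L\alpha_t$, so that $z_{t+1}=z_t-a_t(z_t\pm\sigma)$. The Huber term can fall by at most $\alpha_t\beta^2$ in one step. For $t<\tau_\epsilon$, descent therefore forces

$$a_t(z_t^2+\sigma^2)\le2(\beta^2+z_t^2).\tag{A.5}$$

Let $\tau'$ be the first time that $|z_t|>\sigma/10$. The loss stopped at $\tau_\epsilon$ is a nonnegative supermartingale, so

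$$\mathbb P(\tau'<\tau_\epsilon)\le800L\epsilon/\sigma^2\le1/4.$$

Let $\psi(z)=\ln(1+z^2/\beta^2)$. It satisfies $\psi''\le2/\beta^2$ and is concave on each of the half-lines $z\ge\beta$ and $z\le-\beta$. For $t<\min\{\tau',\tau_\epsilon\}$, consider the conditional expected change of $\psi(z_t)$.

- If $|z_t|\ge2\beta$, then (A.5) gives $|z_{t+1}-z_t|\le2.75z_t^2/\sigma\le|z_t|/2$. By concavity, the change is at most $-a_tz_t\psi'(z_t)\le-a_t$.
- If $|z_t|<2\beta$, the change is at most $a_t^2(z_t^2+\sigma^2)/\beta^2\le10a_t$. In this case $a_t\le10\beta^2/\sigma^2$.

In both cases the change is at most $-a_t+110\beta^2/\sigma^2$. Since $\psi\ge0=\psi(z_0)$, every integer $T\ge0$ satisfies

$$\mathbb E\sum_{t<\min\{T,\tau',\tau_\epsilon\}}a_t\le110\,T\beta^2/\sigma^2.$$

Reaching accuracy $\epsilon$ requires $x\ge r$, and hence $\sum_{t<\tau_\epsilon}a_t\ge Lr/\beta$. For $T=\lfloor Lr\sigma^2/(440\beta^3)\rfloor$, Markov's inequality gives $\mathbb P(\tau_\epsilon\le T)\le1/2$. Thus $\mathbb E\tau_\epsilon\ge cL\sigma^2R^4/\epsilon^3$. Under the assumptions, this is the larger term of $\mathcal T(\epsilon,0)$. $\square$

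### Proof of Theorem 3

We use Lemma 2, which is proved at the end of this appendix.

**(a)** By Lemma 1 we may assume $\delta>\epsilon^2/(LR^2)$ and run Algorithm 2. Consider a block that starts before $\tau_\epsilon$, at a point $x$ and a level $j$. Write $m=m(x)>\epsilon$. Expectations are conditional on the start of the block, and a plus sign denotes values after it.

*One block.* Call the level *low* if $m\ge2^j\epsilon$. Level $0$ is always low. Lemma 2(iii) gives

$$12W+Z\ge5200\,\kappa_j\frac m{2^j\epsilon}.\tag{A.6}$$

At a low level, failure implies $Z>400\kappa_j$. By Markov's inequality, this has probability at most $0.065$.

Define

$$U=\Delta(x)+200\sum_{i<j}\kappa_i,\qquad\text{so that}\qquad\Delta(x)\le U\le\Delta(x)+700\kappa_0.$$

Let $I=0$ for a failure at level $0$, and $I=1$ otherwise. A success has $W\ge400\kappa_j$ and raises the second term of $U$ by at most $200\kappa_j$. A failure at $j\ge1$ lowers that term by at least $200\kappa_j$. Lemma 2(i) thus gives

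$$U^+-U\le X:=Z-200\kappa_jI,\qquad\mathbb EX\le-100\kappa_j.\tag{A.7}$$

If $j=J$, the level cannot rise, so $U^+-U\le Z-W$. If this level is also low, (A.6) gives

$$\mathbb E[U^+-U]\le-100\kappa_J\frac m{2^J\epsilon}.\tag{A.8}$$

*Descent.* Fix $s<\tau_\epsilon$ and a bounded stopping time $\tau\ge s$. Put $\tau'=\min\{\tau,\tau_\epsilon\}$. Let $\mathcal B$ be the set of blocks that start strictly between $s$ and $\tau'$. Let $Y$ be the bound in Lemma 2(ii) for the remainder of the block containing query $s$. We claim that

$$f(w_{\tau'})-f(w_s)\le Y+900\kappa_0+\sum_{b\in\mathcal B}X_b.$$

If $\mathcal B$ is empty, this follows from Lemma 2(ii). Otherwise, $U\le\Delta(w_s)+Y+700\kappa_0$ at the start of the first block in $\mathcal B$. Apply (A.7) to all blocks of $\mathcal B$ except the last. Within the last, the loss exceeds its starting value by at most $Z\le X+200\kappa_0$. This proves the claim.

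Membership in $\mathcal B$ is known when a block starts, so the sum has nonpositive expectation given $\mathcal F_s$. The expected rise is at most $924\kappa_0\le\delta$.

*Running time.* Define the nonnegative, increasing, concave function

$$\Phi(u)=\frac{n_0}{\kappa_0}\int_0^u\left(\Big(\frac\epsilon{[z]}\Big)^{3/2}+2^{-J/2}\frac\epsilon{[z]}\right)dz.$$

We show that $\Theta=\Phi(U)+3n_j$ falls by at least $n_j$ in expectation during the block. Note that $[U]\le2m$, and that the term $3n_j$ grows by at most $9n_j$.

- If the level is low and $j<J$, then $\mathbb E\Phi(U^+)\le\Phi(U)$. Also $\mathbb En^+\le(1/4+4\cdot0.065)n_j=0.51n_j$, which suffices.
- If the level is not low, then $\Phi'(U)\ge2^{-3/2}n_j/\kappa_j$. By (A.7), $\Phi(U)$ falls by at least $35n_j$ in expectation.
- If the level is low and $j=J$, then $\Phi'(U)\ge(n_0/\kappa_0)2^{-J/2}\epsilon/(2m)$. By (A.8), $\Phi(U)$ falls by at least $50n_J$ in expectation.

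Summing over the blocks that start before $\tau_\epsilon$ and using (6),

$$\mathbb E\tau_\epsilon\le\Phi(\Delta_0)+3n_0\le C\,\mathcal T(\epsilon,\delta)\big(1+2^{-J/2}\ln(\Delta_0/\epsilon)\big).$$

If $\sigma^2\ge L\epsilon$, both $\sqrt S$ and $S/P$ are at least $\sqrt{LR^2/\epsilon}$. Hence $2^J\ge\frac12\sqrt{LR^2/\epsilon}$. Since $\Delta_0\le LR^2/2$, the last factor is then bounded by a constant.

**(b)** Put $\iota^2=C\ln(LR^2/\epsilon)$ with $C$ large.

Suppose first that $\delta>\epsilon^2/(LR^2)$. Repeat Algorithm 1 with $\ell=\ell_0$, $\kappa=\kappa_0/\iota$ and $n=\lceil\iota^2n_0\rceil$. These values satisfy (5). By Lemma 2(iv), a block has $Z\le26\kappa_0=\delta/200$ and all $Y_s\le24\kappa_0$, except with probability $4e^{-\iota^2/2}$.

When these bounds hold and the starting gap $\Delta$ lies in $(\epsilon,\Delta_0]$, Lemma 2(i) and (iii) show that the block lowers the gap by at least

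$$\frac{\delta\Delta/\epsilon-Z}{12}-Z\ge\frac{\delta\Delta}{13\epsilon}.$$

Thus $\lceil13(\epsilon/\delta)\ln(\Delta_0/\epsilon)\rceil$ such blocks suffice. By a union bound, all of them satisfy the bounds with probability at least $0.9$. On that event every rise up to $\tau_\epsilon$ is at most $50\kappa_0<\delta$, and (6) gives the stated time.

If $\delta\le\epsilon^2/(LR^2)$, use gradient descent with step $1/L$ and batches of size $1+\lceil C\iota^2\sigma^2R^2/\epsilon^2\rceil$. The norm of the batch error has mean at most $\epsilon/(4R)$. By the bounded differences inequality, it exceeds $\epsilon/(2R)$ with probability at most $e^{-\iota^2}$. Otherwise, before $\tau_\epsilon$, smoothness and (A.1) show that the step lowers the loss by at least

$$\frac{3\|\nabla f\|^2}{8L}\ge\frac{3\Delta^2}{8LR^2}.$$

So $CLR^2/\epsilon$ steps suffice, and a union bound finishes the proof. $\square$

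**Lemma 2** *Run Algorithm 1 under (5). There are nonnegative variables $Z,Y_0,\dots,Y_{n-1}$ with $Y_0\le Z$, $\mathbb EZ\le26\kappa$ and $\mathbb E[Y_s\mid g_0,\dots,g_{s-1}]\le24\kappa$, such that:*

*(i) $f(x_n)\le f(x)-W+Z$.*

*(ii) The loss at each of $y_{s+1},\dots,y_{n-1},x_n$ is at most $f(y_s)+Y_s$.*

*(iii) $12W+Z\ge\ell\,m(x)/R$.*

*(iv) If the noise is bounded and $\iota\ge1$, then with probability at least $1-4e^{-\iota^2/2}$ we have $Z\le26\iota\kappa$ and $Y_s\le24\iota\kappa$ for all $s$.*

**Proof** Conditions (5) give $\alpha\le1/(4L)$, $n\alpha\sigma^2\le\kappa$ and $\sqrt n\,V\sigma\le\kappa$.

Put $\rho=\max\{R,\|x-w^*\|\}$ and $p_t=y_t-w^*$. Since $\|y_t-x\|\le\ell\le\rho$, we have $\|p_t\|\le2\rho$. Define

$$N_s=\kappa+\alpha\sum_{t=s}^{n-1}\|\xi_t\|^2+\max_{s\le k<n}\Big|\sum_{t=s}^k\langle\xi_t,v_t\rangle\Big|,\qquad N'=\frac V\rho\Big|\sum_{t=0}^{n-1}\langle\xi_t,p_t\rangle\Big|,$$

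and set $Y_s=6N_s$ and $Z=6N_0+N'$.

The vectors $v_t$ and $p_t$ are known before $g_t$ is drawn. Doob's $L^2$ inequality bounds the conditional mean of $N_s$ by $4\kappa$. Orthogonality of martingale increments gives $\mathbb EN'\le2\kappa$. This proves the moment bounds.

For bounded noise, the maximal Azuma–Hoeffding inequality gives $\max_k|\sum_{t\le k}\langle\xi_t,v_t\rangle|\le\iota\kappa$ and $N'\le2\iota\kappa$, each except with probability $2e^{-\iota^2/2}$. Then every $N_s\le4\iota\kappa$, which proves (iv).

*Basic relations.* Write $d_t=v_{t+1}-v_t$, $\nabla_t=\nabla f(y_t)$ and $K_t=\|v_t\|^2/(2\alpha)\in[0,\kappa/2]$. The update says that $\alpha g_t=-d_t-\mu_tv_{t+1}$, with $\|v_{t+1}\|=V$ whenever $\mu_t>0$. Hence

$$\langle g_t,v_{t+1}\rangle=K_t-K_{t+1}-\frac{\|d_t\|^2}{2\alpha}-\kappa\mu_t,\qquad-2\kappa\mu_t\le\langle g_t,d_t\rangle+\frac{\|d_t\|^2}\alpha\le0.\tag{A.9}$$

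Put $e_t=2\alpha\|\xi_t\|^2-\langle\xi_t,v_t\rangle$. Any sum of consecutive $e_t$ with $t\ge s$ is at most $2(N_s-\kappa)$.

*Part (i).* We have $x_{t+1}=y_t+d_t$ and $x_t=y_t-v_t$. Apply smoothness and convexity at $y_t$, followed by (A.9) and $|\langle\xi_t,d_t\rangle|\le2\alpha\|\xi_t\|^2+\|d_t\|^2/(8\alpha)$. This gives

$$f(x_{t+1})-f(x_t)\le\langle\nabla_t,v_{t+1}\rangle+\tfrac L2\|d_t\|^2\le K_t-K_{t+1}-W_t+e_t.\tag{A.10}$$

Summing, with $K_0=0$, proves (i).

*Part (ii).* Smoothness and the second relation in (A.9) give

$$f(x_{s+1})-f(y_s)\le2\alpha\|\xi_s\|^2\le2N_s.$$

For $t>s$, summing (A.10) gives $f(x_t)-f(x_{s+1})\le2N_s$. Finally, $\|x_t-y_{t-1}\|\le2V$, so smoothness and (A.10) give

$$f(y_t)-f(x_t)\le\langle\nabla_{t-1},v_t\rangle+\tfrac52LV^2\le\tfrac\kappa2+e_{t-1}+\tfrac58\kappa\le2N_s.$$

These three bounds prove (ii).

*Part (iii).* We have $y_{t+1}-y_t=v_{t+1}+d_t=v_t+2d_t$. Convexity, (A.9) and $2|\langle\xi_t,d_t\rangle|\le\alpha\|\xi_t\|^2+\|d_t\|^2/\alpha$ yield

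$$f(y_{t+1})-f(y_t)\ge K_t-K_{t+1}-10W_t-\alpha\|\xi_t\|^2-\langle\xi_t,v_t\rangle.$$

Since $y_0=x$, every $t<n$ satisfies

$$\Delta(y_t)\ge\Delta(x)-10W-N_0.\tag{A.11}$$

Next, summation by parts and $\|p_t-p_{t-1}\|\le3V$ give

$$-\sum_{t=0}^{n-1}\langle d_t,p_t\rangle=-\langle v_n,p_{n-1}\rangle+\sum_{t=1}^{n-1}\langle v_t,p_t-p_{t-1}\rangle\le2\rho V+3nV^2\le5\rho V.$$

Also $-\sum_t\mu_t\langle v_{t+1},p_t\rangle\le2\rho VW/\kappa$. Using convexity, the identity $\alpha g_t=-d_t-\mu_tv_{t+1}$ and $V/\alpha=\kappa/V$, we obtain

$$\sum_{t=0}^{n-1}\Delta(y_t)\le\sum_{t=0}^{n-1}\langle\nabla_t,p_t\rangle\le\frac\rho V\,(5\kappa+2W+N').$$

Combine this with (A.11), $nV=\ell\le\rho$ and $\kappa\le N_0$ to get

$$\frac\ell\rho\,\Delta(x)\le12W+6N_0+N'=12W+Z.$$

Part (iii) now follows from (A.1). $\square$
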